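\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Speed Limits and Finite-Time Density Stabilization for Noise-Free Nonholonomic Swarms on Closed Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a swarm of nonholonomic agents can be brought to rest at a target probability density without noise. The agents obey a bracket-generating driftless system of homogeneous dimension $Q$ on a closed connected manifold of dimension at least two. Initial and target densities are bounded, but need not be continuous or positive. For each $\beta\in[0,1)$ we construct a deterministic static feedback law that uses only an agent's state and the values there of the swarm density $y$ and of the target. The agents' speed is at most a constant times $1+y^{-\beta}$. The closed loop, understood in the entropy sense, halves an $L^1$ error of size $\eps$ in time $O(\eps^{\beta-1+1/Q})$. Hence the error decays at least as fast as $t^{-Q/(Q-1)}$ for bounded speed, decays exponentially for $\beta=1-1/Q$, and vanishes in finite time for $\beta>1-1/Q$. The mean distance traveled is always finite. If the target is bounded away from zero, the finite-time law is bounded and continuous. If the dimension $Q$ is attained on a set of positive volume, we prove that this halving time is optimal among all order-preserving closed loops with the same speed bound, and that such loops can exponentially stabilize every bounded target exactly when $\beta\ge1-1/Q$. Finally, we give a deterministic local rule for finitely many agents. It halts exactly at the quantized target, and, under a suitable scaling, converges to the mean-field model uniformly in time.
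\end{abstract}

\section{Introduction}

Mean-field models describe a large robotic swarm by its density, and turn the design of decentralized control laws into a control problem for a partial differential equation (PDE) \cite{survey}. A central problem is coverage. The density should converge to a prescribed target, each agent should use only local information, and the agents should stop once the task is done.

Most existing solutions rely on a diffusion equation. One way to obtain it is to inject noise into each agent's motion. Randomized laws of this kind, and their relatives with random jumps \cite{MH}, need no interaction, but the agents never stop. Another way is to move the agents along an estimated gradient of the density error \cite{EA,ECB}. These laws were designed for holonomic agents, and they need regular data and a density that stays positive.

Elamvazhuthi and Berman \cite{EB} treated nonholonomic agents and targets with disconnected supports. Their agents switch between a hypoelliptic diffusion and a motionless state, at rates that depend on the local density error. They proved global asymptotic stability in $L^1$, with no rate. They also noted that the linearization is not exponentially stable, and they left open the convergence of the $N$-agent system to the PDE. In fact, their error can be as large as $1/t$, so that the mean time spent in motion is infinite (Remark \ref{rem:slow}).

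This leaves two questions. Is noise needed, when agents measure only the value of the density at their own location? And how fast can such measurements bring a nonholonomic swarm to an arbitrary target? The available evidence is discouraging. Emerick, Chhatoi and Bamieh \cite{ECB} observed that the linearization of a deterministic pointwise law conserves the $L^1$ error, and inferred that such laws cannot be exponentially stabilizing in $L^p$. That argument needs the law to be differentiable at the target, which ours are not.

We consider bracket-generating driftless systems on closed connected manifolds of dimension at least two, with bounded initial and target densities. Let $Q$ be the homogeneous dimension and let $\gamma=1-1/Q$. The \textbf{main contributions} are as follows.
\begin{enumerate}
\item For each $\beta\in[0,1)$, a deterministic, static, pointwise law with speed $O(1+y^{-\beta})$ at density $y$, whose entropy solutions halve an error $\eps$ within time
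\[
C\|f\|_\infty^{\gamma}\,\eps^{\beta-\gamma}
\]
for every target $f$ (Theorem \ref{thm:main}). For $\beta>\gamma$ the swarm reaches $f$ exactly and stops, by a time that does not depend on the initial density. The speed is bounded if $\beta=0$, or if $f$ is bounded away from zero.
\item A matching lower bound for every order-preserving closed loop with the same speed bound, even a nonlocal or time-varying one, provided that $Q$ is attained on a set of positive volume (Theorem \ref{thm:lower}). In this class, $\beta=\gamma$ is the exact threshold for exponential stabilization of all bounded targets.
\item A deterministic counting rule for $N$ point agents that act in synchronous rounds. It halts exactly at any prescribed cell quotas, and it approximates the PDE uniformly on $[0,\infty)$ under the scaling \eqref{eq:scaling} (Theorem \ref{thm:finite}).
\end{enumerate}
The first two results measure the cost of a nonholonomic constraint. In dimension three and at bounded speed, the best worst-case rate in this class is $t^{-3/2}$ for holonomic agents, and $t^{-4/3}$ for the two-input system on $SO(3)$ simulated in \cite{EB}.

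Our closed loop is a scalar conservation law. Its well-posedness is proved by the methods of Kruzhkov and DiPerna \cite{Kr,DP}, which were adapted to manifolds in \cite{BL}. Classical decay theorems \cite{CF,DV} assume a nondegenerate flux. Here all characteristic velocities lie in the control distribution, and the flux vanishes wherever agents are missing. Bracket generation alone does not repair this (Remark \ref{rem:burgers}).

Instead, we cut the surplus $(y-f)_+$ into layers and let moving layers alternate with motionless ones. The layers must remain ordered, so each moving layer forces an approximate inclusion between two level sets. A chain of these inclusions reproduces any maneuver of a single agent. The description of a conservation law through transported level sets is due to Brenier \cite{Br} and to Lions, Perthame and Tadmor \cite{LPT}. Moving only the surplus recalls Rost's filling scheme \cite{Ro}. The sharp exponent comes from an iteration of De Giorgi type, a method applied to nondegenerate conservation laws in \cite{Si}.

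Section \ref{sec:not} fixes notation and recalls facts from sub-Riemannian geometry. Section \ref{sec:stab} presents the control law and its stability analysis. Section \ref{sec:opt} proves optimality, and Section \ref{sec:fin} treats finite swarms.

\section{Notation}\label{sec:not}

Throughout, $M$ is a compact connected smooth Riemannian manifold without boundary, of dimension $n\ge2$. We write $d_g$ for its distance, $|S|$ for the volume of a measurable set, and $\dv$ for the divergence. We normalize $|M|=1$. The flow of a vector field $X$ is $e^{\theta X}$, and $X\varphi$ is the derivative of a function $\varphi$ along $X$. We write $a\vee b=\max(a,b)$ and $a_\pm=(\pm a)\vee0$.

Let $X_1,\dots,X_m$ be smooth vector fields, and let $D^k_x$ be the span at $x$ of their iterated brackets of length at most $k$, with $D^0_x=\{0\}$. We assume that the fields are \emph{bracket generating}: $D^s_x=T_xM$ for some $s$ and all $x$. A vector field is \emph{horizontal} if it is a combination of the $X_i$ with smooth coefficients. Set
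\[
Q(x)=\sum_{k=1}^s k\,(\dim D_x^k-\dim D_x^{k-1}),
\]
\[
Q=\max_{x\in M}Q(x),\qquad \gamma=1-1/Q .
\]
We call $Q$ the \emph{homogeneous dimension}. Since $Q\ge n$, we have $\gamma\ge1/2$.

Each agent obeys
\begin{equation}\label{eq:agent}
\dot x=\sum_{i=1}^m u_iX_i(x).
\end{equation}
Its \emph{speed} is the Euclidean norm $|u|$. The control distance $d$ is the infimum of $\int|u|\,dt$ over trajectories joining two points, and $B(x,r)$ is the open ball for $d$. It is known that $c\,d_g\le d\le C d_g^{1/s}$ \cite{NSW}. Unless a subscript indicates otherwise, positive constants $c,C$ depend only on $M$ and the vector fields, and may change between lines.

Let $I$ range over the $n$-tuples of iterated brackets of length at most $s$. Write $\ell_1,\dots,\ell_n$ for the lengths, $\ell(I)$ for their sum, and $\lambda_I(x)\ge0$ for the volume spanned by the tuple at $x$. Define
\begin{align*}
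\Lambda(x,r)&=\max_I\lambda_I(x)r^{\ell(I)},\\
H_I(r)&=\{h\in\R^n:\ |h_i|<r^{\ell_i}\text{ for all }i\}.
\end{align*}
The number $Q(x)$ is the least $\ell(I)$ for which $\lambda_I(x)\neq0$. Hence, by compactness, for $r\le1$ we have
\begin{equation}\label{eq:Lambda}
\begin{aligned}
\Lambda(x,r)&\ge cr^Q &&\text{for all }x,\\
\Lambda(x,r)&\le Cr^Q &&\text{if }Q(x)=Q.
\end{aligned}
\end{equation}

We use the following known results. Part 1 is from \cite{NSW}, part 2 is from \cite{NS}, and part 3 is \cite[Theorem 3.1]{Mo} (see also \cite[Section 5]{MM}). They are local statements, applied here in finitely many charts.

\begin{theorem}\label{thm:bb}
\textbf{(Ball--Box Estimates)} For any finite bracket-generating family of smooth fields $X_i$ on $M$, there are positive constants $r_0,\kappa,C_1,L_0$, with $r_0,\kappa\le1$, such that the following hold for $x\in M$ and $0<r\le r_0$.
\begin{enumerate}
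\item $\Lambda(x,r)/C_1\le|B(x,r)|\le C_1\Lambda(x,r)$.
\item There is a smooth $\varphi:M\to[0,1]$ that equals $1$ on $B(x,r)$, is supported in $B(x,C_1r)$, and satisfies $|X_i\varphi|\le C_1/r$.
\item There are maps $\Phi_{I,h}:M\to M$, continuous in $h$ and independent of $x$ and $r$, with these properties. For $h\in H_I(r)$, the map $\Phi_{I,h}$ is a composition of at most $L_0$ flows $e^{\theta X_i}$ with $|\theta|\le r$. If $I$ attains the maximum in $\Lambda(x,r)$, then $h\mapsto\Phi_{I,h}(x)$ is locally Lipschitz and one-to-one on $H_I(\kappa r)$. Its absolute Jacobian there lies between $\lambda_I(x)/C_1$ and $C_1\lambda_I(x)$, and the image contains $B(x,r/C_1)$.
\end{enumerate}
\end{theorem}

\section{Stabilization without Noise}\label{sec:stab}

The density $y(x,t)$ of a swarm of agents \eqref{eq:agent} satisfies
\begin{equation}\label{eq:cont}
y_t+\dv\Big(y\sum_{i=1}^m u_iX_i\Big)=0,\qquad y(\cdot,0)=y^0 .
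\end{equation}
For a target probability density $f$, put
\[
\sigma=y-f,\qquad \E(t)=\tfrac12\|\sigma(\cdot,t)\|_1 .
\]
When $y^0$ has mass one, $\E=\int\sigma_+=\int\sigma_-\le1$ is the fraction of misplaced agents. We limit the speed by
\begin{equation}\label{eq:speed}
|u|\le K(1+y^{-\beta})\quad\text{wherever }y>0,
\end{equation}
where $K>0$ and $\beta\in[0,1)$. For $\beta=0$ this says that the speed is bounded. For $\beta>0$, agents may move faster where the swarm is sparse.

\begin{problem}\label{prob}
Given $\beta$, design $u$ as a function of $x$, $y(x,t)$ and $f(x)$ that satisfies \eqref{eq:speed}, vanishes where $y\le f$, and drives $\E(t)$ to zero as fast as possible for all bounded probability densities $y^0$ and $f$.
\end{problem}

The next two remarks show the limits of two natural approaches.

\begin{remark}\label{rem:slow}
\textbf{(Switching at Lipschitz rates is slow)} In \cite{EB}, the densities $y_1$ of moving agents and $y_2$ of motionless agents satisfy
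\begin{align*}
(y_2)_t&=r_1(y_2-f)y_1-r_2(y_2-f)y_2,\\
(y_1)_t&=-\textstyle\sum_iX_i^*X_iy_1-(y_2)_t .
\end{align*}
The rates $r_1,r_2\ge0$ are Lipschitz and vanish on $[0,\infty)$ and $(-\infty,0]$, respectively. Start with $y_2=0$ and a bounded probability density $y_1$. Then $y_2\le f$ for all time, and $a(t)=\|y_1\|_1=\int(f-y_2)$ satisfies $\dot a\ge-C\|y_1\|_\infty a$. Here constants depend on the data.

The maximum principle bounds $\|y_1\|_\infty$, so $0<a(t-1)\le Ca(t)$. The heat kernel at time $1$ is bounded, so $\|y_1(\cdot,t)\|_\infty\le Ca(t-1)$ for $t\ge1$. Thus $\dot a\ge-Ca^2$ for $t\ge1$. It follows that $a(t)\ge c/(1+t)$ and $\int_0^\infty a\,dt=\infty$.
\end{remark}

\begin{remark}\label{rem:burgers}
\textbf{(Nonlinearity and brackets are not enough)} On the unit quaternions, the fields $X_1(q)=q\mathbf i$ and $X_2(q)=q\mathbf j$ are divergence free and bracket generating. A surplus flux of Burgers type gives
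\[
\sigma_t+\sigma_+(X_1+\sigma X_2)\sigma=0 .
\]
Let $g_1=\langle q\mathbf iq^{-1},\mathbf k\rangle$ and $g_2=\langle q\mathbf jq^{-1},\mathbf k\rangle$. For each constant $\xi$, the field $X_1+\xi X_2$ annihilates $g_1+\xi g_2$. For small $a>0$, the function $\sigma=ag_1/(1-ag_2)$ satisfies $\sigma=a(g_1+\sigma g_2)$, and therefore $(X_1+\sigma X_2)\sigma=0$. It is odd under $q\mapsto q\mathbf j$, so it has mean zero. Hence the uniform target has spurious smooth equilibria arbitrarily close to it.
\end{remark}

\subsection{The Control Law}

We do not assume that the $X_i$ preserve volume. The following lemma replaces them by fields that do.

\begin{lemma}\label{lem:W}
There are smooth divergence-free fields $W_j=\sum_i b_{ji}X_i$, $j=1,\dots,p$, with smooth coefficients satisfying $\sum_ib_{ji}^2\le1$, such that each $X_i$ is a combination of the $W_j$ with smooth coefficients.
\end{lemma}

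\begin{proof}
For fields $X,Y$ and a function $g$, direct expansion gives
\[
\dv(g[X,Y])=\dv\big(\dv(gY)X-\dv(gX)Y\big).
\]
Any smooth field $Z$ is a finite sum of iterated brackets multiplied by functions supported in $\operatorname{supp}Z$. By induction on the bracket length, there is a horizontal field $Z'$ with $\dv Z'=\dv Z$ and $\operatorname{supp}Z'\subset\operatorname{supp}Z$.

Let $X$ be horizontal with $X(x_0)\ne0$. By solving a linear ODE along $X$, choose a smooth $g$ with $g(x_0)=1$ and $\dv(gX)=0$ near $x_0$. Near $x_0$, the flux form of $gX$ is the differential of an $(n-2)$-form. Cutting off that form yields a divergence-free field $Z_0$ on $M$ that equals $gX$ near $x_0$. Then $W=gX-(gX-Z_0)'$ is horizontal, divergence free, and equal to $gX$ near $x_0$.

Some $X_l$ is nonzero at $x_0$. Apply the construction to $X_i$ if $X_i(x_0)\neq0$, and to $X_i+X_l$ otherwise. The resulting fields generate all the $X_i$ near $x_0$. A finite cover, a partition of unity, and multiplication by small constants complete the proof.
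\end{proof}

The $W_j$ define the same spaces $D^k_x$ as the $X_i$, and hence the same $Q$. Extend the list periodically by $W_{j+p}=W_j$.

For $k\in\Z$ and $j\ge0$, define the heights and speeds
\[
\xi_{k,j}=2^k(2-2^{-j}),\qquad w_k=1\vee2^{-k\beta}.
\]
For $j\ge1$, call $[\xi_{k,j-1},\xi_{k,j})$ the \emph{stage} $(k,j)$. It has length $2^{k-j}$, and the stages partition $(0,\infty)$. Define
\[
V(\xi)=w_kW_j\quad\text{on the middle third of stage }(k,j),
\]
and $V(\xi)=0$ for all other real $\xi$. The flux is
\[
F(a)=\int_0^aV(\xi)\,d\xi=\sum_{j=1}^pA_j(a)W_j .
\]
Here $A_j(a)$ collects the contributions of the stages whose second index is congruent to $j$ modulo $p$. Each $A_j$ is continuous, nondecreasing, and zero on $(-\infty,0]$. Our candidate for Problem \ref{prob} is
\begin{equation}\label{eq:law}
u_i=\frac1y\sum_{j=1}^pA_j(y-f)\,b_{ji}(x),
\end{equation}
with $u=0$ where $y\le f$.

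Since $w_k\le1+2\xi^{-\beta}$ for $\xi\in[2^k,2^{k+1})$, we have
\begin{equation}\label{eq:fluxbound}
y|u|\le\sum_jA_j(\sigma)\le\sigma_++\frac{2}{1-\beta}\,\sigma_+^{1-\beta}.
\end{equation}
Because $\sigma_+\le y$, the bound \eqref{eq:speed} holds with $K=2/(1-\beta)$. For $\beta=0$, all $w_k$ equal $1$ and $|u|\le1$. If $f\ge f_{\min}>0$, then agents move only where $y\ge f_{\min}$. In that case \eqref{eq:law} is a bounded continuous function of $x$ and of the two density values, for every $\beta$.

The closed-loop PDE is
\begin{equation}\label{eq:cl}
\sigma_t+\dv F(\sigma)=0,\qquad\sigma(\cdot,0)=\sigma^0 .
\end{equation}
The target does not appear in the equation, which is why it needs no regularity. Put
\[
G(a,b)=F(a\vee b)-F(b)=\sum_j(A_j(a)-A_j(b))_+W_j .
\]

\begin{definition}
An \textbf{entropy solution} is a bounded $\sigma\in C([0,\infty);L^1(M))$ that satisfies \eqref{eq:cl} and, for every $\xi\in\R$,
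\begin{equation}\label{eq:ent}
\partial_t(\sigma-\xi)_++\dv G(\sigma,\xi)\le0
\end{equation}
in distributions on $M\times(0,\infty)$.

A \textbf{measure-valued solution} is a measurable family $\nu_{x,t}$ of probability measures on a fixed compact interval with two properties. First, the same equation and inequalities hold after each function of $\sigma$ is replaced by its $\nu_{x,t}$-average. Second, $\int_M\langle\nu_{x,t},|a-\sigma^0(x)|\rangle dx$ has essential limit zero as $t\to0$.
\end{definition}

Since $\dv F(\xi)=0$ for constant $\xi$, subtracting \eqref{eq:cl} from \eqref{eq:ent} gives
\begin{equation}\label{eq:ent2}
\partial_t(\xi-\sigma)_++\dv G(\xi,\sigma)\le0 .
\end{equation}
For $\beta>0$ the flux is not Lipschitz, so we include the uniqueness argument.

\begin{lemma}\label{lem:kato}
Let $\nu,\tilde\nu$ be measure-valued solutions with data $\sigma^0,\tilde\sigma^0$. Then, for almost every $t$,
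\[
\int_M\langle\nu_{x,t}\otimes\tilde\nu_{x,t},(a-b)_+\rangle\,dx\le\|(\sigma^0-\tilde\sigma^0)_+\|_1 .
\]
\end{lemma}

\begin{proof}
Let $k_\eta(x,x')=\eta^{-n}\chi(d_g(x,x')^2/\eta^2)$ for small $\eta$. Here $\chi\ge0$ is smooth, vanishes on $[1,\infty)$, and satisfies $\int_{\R^n}\chi(|v|^2)dv=1$. Normal coordinates show that $\int k_\eta(\cdot,x')dx'\to1$ in $C^1(M)$.

Put $R^j_\eta=(W_j^x+W_j^{x'})k_\eta$, where the superscript marks the variable that is differentiated. Applying $e^{\theta W_j}$ to both points changes their distance by a factor at most $e^{C|\theta|}$. Hence
\[
|R_\eta^j|\le C\eta^{-n}\one_{\{d_g<\eta\}} .
\]
Since $\dv W_j=0$, we also have $\int R^j_\eta\,dx'=W_j\int k_\eta\,dx'\to0$ uniformly. By Lebesgue's differentiation theorem, for $g\in L^\infty(M)$,
\begin{equation}\label{eq:leb}
\int k_\eta\,g(x')dx'\to g(x),\qquad\int R^j_\eta\,g(x')dx'\to0
\end{equation}
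boundedly and almost everywhere.

Use \eqref{eq:ent} for $\nu_{x,t}$ with $\xi=b$, and \eqref{eq:ent2} for $\tilde\nu_{x',t'}$ with $\xi=a$. Test both with $\psi(\frac{t+t'}2)\omega(t-t')k_\eta(x,x')$, where $0\le\psi\in C_c^\infty(0,\infty)$ and $\omega$ is a mollifier. Integrate each inequality in the remaining variables, add them, and let $\omega$ tend to a Dirac mass. The result is
\begin{multline*}
\iiint\Big\langle\nu_{x,t}\otimes\tilde\nu_{x',t},\ (a-b)_+\,\psi'k_\eta\\
+\sum_j(A_j(a)-A_j(b))_+\,\psi R^j_\eta\Big\rangle\,dx\,dx'\,dt\ge0 .
\end{multline*}
A continuous function of $(a,b)$ is a uniform limit of sums of products of continuous functions of one variable, and the kernels are bounded in $L^1$. Thus \eqref{eq:leb} lets us send $\eta\to0$, and the second term disappears. The left side of the claimed inequality is therefore essentially nonincreasing in $t$. The initial conditions finish the proof.
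\end{proof}

\begin{theorem}\label{thm:wp}
\textbf{(Well-Posedness and Comparison)} For each $\sigma^0\in L^\infty(M)$, equation \eqref{eq:cl} has a unique entropy solution. It conserves $\int\sigma$, and ordered data give ordered solutions. If $f\ge0$ and $y^0=f+\sigma^0\ge0$, then $y=f+\sigma\ge0$ for all time.
\end{theorem}

\begin{proof}
Uniqueness and comparison follow from Lemma \ref{lem:kato}. Existence is proved in Proposition \ref{prop:scheme}, which does not use the stability analysis. Conservation follows by testing with a constant. Finally, $G(0,\sigma)=0$, so \eqref{eq:ent2} with $\xi=0$ shows that $\sigma_-$ is nonincreasing in time. Hence $y\ge f-\sigma^0_-=\min(f,y^0)$.
\end{proof}

\subsection{Stability Analysis}

Fix bounded probability densities $y^0,f$ and the corresponding entropy solution. For $\xi\ge0$ put
\[
\E_\xi(t)=\int_M(\sigma(x,t)-\xi)_+\,dx\le\E(t).
\]
By \eqref{eq:ent}, each $\E_\xi$ is nonincreasing, including $\E_0=\E$. We first show that a layer of constant velocity is transported, up to an error controlled by the decrease of these functions.

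\begin{lemma}\label{lem:layer}
Suppose that $0<a<b$ and that $V(\xi)$ equals one field $Y$ for all $\xi\in(a,b)$. Let
\[
g=\frac{(\sigma-a)_+-(\sigma-b)_+}{b-a}.
\]
Then, for $t,\tau\ge0$,
\[
\|g(t+\tau)-g(t)\circ e^{-\tau Y}\|_1\le\sum_{\xi\in\{a,b\}}\frac{\E_\xi(t)-\E_\xi(t+\tau)}{b-a}.
\]
\end{lemma}

\begin{proof}
For smooth $\varphi$ on $M\times[t,t+\tau]$, define
\begin{multline*}
\mu_\xi(\varphi)=-\Big[\int_M(\sigma-\xi)_+\varphi\Big]_t^{t+\tau}\\
+\int_t^{t+\tau}\!\!\int_M\big((\sigma-\xi)_+\varphi_t+G(\sigma,\xi)\varphi\big).
\end{multline*}
By \eqref{eq:ent} and continuity in time, $\mu_\xi$ is a positive functional. Hence $|\mu_\xi(\varphi)|\le\mu_\xi(1)\|\varphi\|_\infty$, where $\mu_\xi(1)=\E_\xi(t)-\E_\xi(t+\tau)$.

We have $G(\sigma,a)-G(\sigma,b)=(b-a)gY$. Take $\varphi(\cdot,t')=\varphi_0\circ e^{(t+\tau-t')Y}$, which solves $\varphi_t+Y\varphi=0$. Since the flow preserves volume,
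\[
\mu_a(\varphi)-\mu_b(\varphi)=(b-a)\int_M\big(g(t)\circ e^{-\tau Y}-g(t+\tau)\big)\varphi_0 .
\]
Now take the supremum over smooth $\varphi_0$ with $|\varphi_0|\le1$.
\end{proof}

Controllability enters the analysis only through the next lemma.

\begin{lemma}\label{lem:exp}
\textbf{(Expansion of Sets)} There are an integer $L$ and $c_0\in(0,1)$ with the following properties. Let $\mathcal P(r)$ be the set of compositions of at most $L$ flows $e^{\theta W_j}$ with $|\theta|\le r$, and let $S,S'\subset M$ be measurable.
\begin{enumerate}
\item If $0<r\le1$ and $|S'|\le c_0r^Q$, then some $\Phi\in\mathcal P(r)$ satisfies $|\Phi(S)\setminus S'|\ge c_0|S|$.
\item Some $\Phi\in\mathcal P(1)$ satisfies $|\Phi(S)\setminus S'|\ge c_0|S|\,|M\setminus S'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:bb} to the family $W_1,\dots,W_p$ at radius $r_0r$. Let $\Phi=\Phi_{I,h}$ be random, with $I$ uniform and $h$ uniform in $H_I(\kappa r_0r)$. For each $x$, let $U_x$ be the image of the box belonging to a maximizing tuple. By the Jacobian bounds and \eqref{eq:Lambda}, we have $|U_x|\ge cr^Q$, and the law of $\Phi(x)$ dominates $c$ times the uniform law on $U_x$.

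If $c_0$ is small, then $|S'|\le|U_x|/2$, and $\Phi(x)\notin S'$ with probability at least $c_0$. Integrating over $x\in S$ and using that $\Phi$ preserves volume proves part 1.

For $r=1$, the law of $\Phi(x)$ dominates a constant multiple of volume on a Riemannian ball of fixed radius about $x$. Since $M$ is compact and connected, the composition of a fixed number of independent copies sends each $x$ to a point whose law dominates $c$ times volume on all of $M$. Integrating over $S$ proves part 2.
\end{proof}

Put $P=pL$. For $k\in\Z$ and $i\ge0$, define the sublevel sets
\[
Z_{k,i}(t)=\{x:\ \sigma(x,t)\le\xi_{k,iP}\}.
\]
They satisfy
\begin{equation}\label{eq:nest}
\{\sigma\le2^k\}=Z_{k,0}\subset Z_{k,1}\subset\dots\subset\{\sigma<2^{k+1}\}.
\end{equation}
The following lemma is the purpose of the design. At most times, every maneuver maps each of these sets almost into the next one.

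\begin{lemma}\label{lem:chain}
\textbf{(Maneuvers and Level Sets)} There are nonnegative functions $D_{k,i}(t,r)$, continuous in $t$, such that
\begin{equation}\label{eq:chain}
|\Phi(Z_{k,i}(t))\setminus Z_{k,i+1}(t)|\le D_{k,i}(t,r)
\end{equation}
for all $t\ge0$ and $\Phi\in\mathcal P(r)$, and such that, for all $t_0\ge0$,
\begin{equation}\label{eq:budget}
\int_{t_0}^\infty D_{k,i}(t,r)\,dt\le C\,2^{iP}r\,\frac{\E(t_0)}{2^kw_k}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $k$ and $t$, and let $S_j=\{\sigma(\cdot,t)\le\xi_{k,j}\}$. Let $g_1\ge g_2\ge g_3$ be the functions of Lemma \ref{lem:layer} for the lower, middle and upper thirds of stage $(k,j)$. At time $t$, all three vanish on $S_{j-1}$ and equal $1$ outside $S_j$. Define
\[
d_j(t,r)=6\cdot2^{j-k}\sum_\xi\big(\E_\xi(t)-\E_\xi(t+r/w_k)\big),
\]
where $\xi$ runs over the four endpoints of the thirds.

Let $0\le\theta\le r$, $\tau=\theta/w_k$ and $\psi=e^{\theta W_j}$. By Lemma \ref{lem:layer}, the three ordered functions $g_1(t+\tau)\ge g_2(t+\tau)\ge g_3(t+\tau)$ differ from
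\[
g_1(t),\qquad g_2(t)\circ\psi^{-1},\qquad g_3(t)
\]
by $L^1$ errors whose sum is at most $d_j(t,r)$. On $\psi(S_{j-1})\setminus S_j$, the third displayed function exceeds the second by $1$. On $S_{j-1}\setminus\psi(S_j)$, the second exceeds the first by $1$. Both sets therefore have volume at most $d_j(t,r)$. The latter set has the same volume as $\psi^{-1}(S_{j-1})\setminus S_j$. Thus
\begin{equation}\label{eq:onestep}
|e^{\theta W_j}(S_{j-1})\setminus S_j|\le d_j(t,r)\qquad\text{for }|\theta|\le r .
\end{equation}

By inserting flows of zero duration, any $\Phi\in\mathcal P(r)$ can be written as successive flows of $W_{iP+1},\dots,W_{(i+1)P}$. These flows preserve volume, so the errors in \eqref{eq:onestep} add. This gives \eqref{eq:chain} with $D_{k,i}=\sum_{j=iP+1}^{(i+1)P}d_j$.

Finally, $\E_\xi$ is nonnegative and nonincreasing, so
\[
\int_{t_0}^\infty\big(\E_\xi(t)-\E_\xi(t+\tau)\big)dt\le\tau\,\E(t_0).
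\]
Taking $\tau=r/w_k$ and summing gives \eqref{eq:budget}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
\textbf{(Halving Time and Finite-Time Stability)} Let $\beta\in[0,1)$, and let $y^0,f$ be bounded probability densities. Put $T_f=C_0\|f\|_\infty^\gamma$, where $C_0$ is a sufficiently large constant depending only on $M$ and the vector fields. Whenever $\E(t_0)=\eps>0$, the entropy solution for the law \eqref{eq:law} satisfies
\begin{equation}\label{eq:half}
\E\big(t_0+T_f\,\eps^{\beta-\gamma}\big)\le\eps/2 .
\end{equation}
The function $\E$ is nonincreasing, and the following hold.
\begin{enumerate}
\item If $\beta<\gamma$, then $\E(t)\le C_\beta(T_f/t)^{1/(\gamma-\beta)}$.
\item If $\beta\ge\gamma$, then $\E(t)\le2^{1-t/T_f}\E(0)$.
\item If $\beta>\gamma$, then $y(\cdot,t)=f$ and $u=0$ for all
\[
t\ge\frac{T_f\,\E(0)^{\beta-\gamma}}{1-2^{\gamma-\beta}} .
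\]
\item The mean distance traveled satisfies
\[
\int_0^\infty\!\!\int_My|u|\,dx\,dt\le C_\beta T_f\,\E(0)^{1/Q}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\E>\eps/2$ on $\mathcal T=[t_0,t_0+T]$. We will bound $T$. Since $\sigma_-\le f$ and $\int\sigma_->\eps/2$, for $t\in\mathcal T$ we have
\begin{equation}\label{eq:hole}
|\{\sigma(\cdot,t)\le0\}|\ge v_0:=\frac{c_0\eps}{2\|f\|_\infty}.
\end{equation}
Note that $v_0\le c_0$, because $\eps\le1\le\|f\|_\infty$. Define
\[
N_k=\int_{\mathcal T}|\{\sigma(\cdot,t)\ge2^{k+1}\}|\,dt,\qquad a_k=\frac{\eps}{2^kw_k}.
\]

\emph{Step 1: for every $k$, $N_k\le Cv_0^{-\gamma}a_k$.}
Let $R=4^{P+1}$, so that $R^\gamma\ge2^{P+1}$. Put $v_i=R^iv_0$, and let $i_*\ge0$ be the largest index with $v_{i_*}\le c_0$. For $1\le i\le i_*$, let $r_i=(v_i/c_0)^{1/Q}\le1$ and
\[
\mathcal T_i=\{t\in\mathcal T:\ |Z_{k,i-1}(t)|\ge v_{i-1},\ |Z_{k,i}(t)|<v_i\}.
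\]
For $t\in\mathcal T_i$, part 1 of Lemma \ref{lem:exp} and \eqref{eq:chain} give $D_{k,i-1}(t,r_i)\ge c_0v_{i-1}$. By \eqref{eq:budget}, the length of $\mathcal T_i$ is at most
\[
C\,2^{iP}\frac{r_i}{v_{i-1}}a_k\le C\,2^{iP}v_i^{-\gamma}a_k\le C\,2^{-i}v_0^{-\gamma}a_k .
\]
So the union of the $\mathcal T_i$ contributes at most $Cv_0^{-\gamma}a_k$ to $N_k$.

At every other $t\in\mathcal T$, \eqref{eq:hole} and induction on $i$ give $|Z_{k,i_*}|\ge v_{i_*}>c_0/R$. Part 2 of Lemma \ref{lem:exp}, \eqref{eq:nest} and \eqref{eq:chain} then yield
\[
|\{\sigma\ge2^{k+1}\}|\le|M\setminus Z_{k,i_*+1}|\le CD_{k,i_*}(t,1).
\]
These times contribute at most $C2^{i_*P}a_k$. Since $2^{i_*P}\le R^{i_*\gamma}\le v_0^{-\gamma}$, the claim follows.

\emph{Step 2: if $2^k\ge\eps/c_0$, then $N_k\le C(\eps2^{-k})^{1/Q}a_k$.}
Define $r\le1$ by $c_0r^Q=\eps2^{-k}$. By Markov's inequality, $S'=M\setminus Z_{k,0}$ has volume at most $c_0r^Q$. Apply part 1 of Lemma \ref{lem:exp} with $S=M\setminus Z_{k,1}$. Since $\mathcal P(r)$ is closed under inversion,
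\[
c_0|S|\le|\Phi(S)\cap Z_{k,0}|=|\Phi^{-1}(Z_{k,0})\setminus Z_{k,1}|\le D_{k,0}(t,r).
\]
The claim follows from \eqref{eq:nest} and \eqref{eq:budget}.

\emph{Step 3: summation over heights.}
Choose $k_0$ with $\eps/8<2^{k_0+1}\le\eps/4$. Pointwise,
\[
\sigma_+\le2^{k_0+1}+\sum_{k\ge k_0}2^{k+1}\one_{\{\sigma\ge2^{k+1}\}} .
\]
Integration over $M\times\mathcal T$ gives $\eps T/4\le\sum_{k\ge k_0}2^{k+1}N_k$. By Steps 1 and 2,
\[
T\le C\sum_{2^{k_0}\le2^k<\eps/c_0}\frac{v_0^{-\gamma}}{w_k}
+C\sum_{2^k\ge\eps/c_0}\frac{(\eps2^{-k})^{1/Q}}{w_k}.
\]
The first sum has a bounded number of terms, each with $1/w_k\le2^{k\beta}\le C\eps^\beta$. It is therefore at most $C\|f\|_\infty^\gamma\eps^{\beta-\gamma}$.

In the second sum, the terms with $k\le0$ have $1/w_k=2^{k\beta}\le2^k\eps^{\beta-1}$. They contribute at most $\eps^{\beta-\gamma}\sum_{k\le0}2^{k\gamma}$. The terms with $k>0$ contribute at most $C\eps^{1/Q}\le C\eps^{\beta-\gamma}$. Hence $T\le C\|f\|_\infty^\gamma\eps^{\beta-\gamma}$. Since $\E$ is nonincreasing, this proves \eqref{eq:half} with $C_0=2C$.

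\emph{Step 4: consequences.}
We may assume $\E(0)>0$. Let $\eps_i=2^{-i}\E(0)$, and let $t_i$ be the first time at which the continuous function $\E$ equals $\eps_i$. Then
\[
t_{i+1}-t_i\le T_f\,\eps_i^{\beta-\gamma}.
\]
If $\beta<\gamma$, summation gives $t_{i+1}\le C_\beta T_f\eps_i^{\beta-\gamma}$, which implies part 1. If $\beta\ge\gamma$, each difference is at most $T_f$, which implies part 2. If $\beta>\gamma$, the differences are bounded by a convergent geometric series, which implies part 3.

By \eqref{eq:fluxbound} and Jensen's inequality, $\int_My|u|\le C_\beta\E^{1-\beta}$. The interval $[t_i,t_{i+1}]$ thus contributes at most $C_\beta T_f\eps_i^{1/Q}$ to the distance traveled. Summing over $i$ proves part 4.
\end{proof}

\section{Optimality of the Convergence Rate}\label{sec:opt}

We now show that the exponent in \eqref{eq:half} is not an artifact of our construction. We compare \eqref{eq:law} with all laws under which adding agents never lowers the later density.

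\begin{definition}\label{def:op}
An \textbf{order-preserving closed loop} for a target $f$, with parameters $K$ and $\beta$, assigns to each nonnegative $y^0\in L^\infty(M)$, of any mass, a nonnegative $y\in C([0,\infty);L^1(M))$ such that:
\begin{enumerate}
\item $y$ solves \eqref{eq:cont} weakly for some measurable $u$ that satisfies \eqref{eq:speed};
\item if $y^0=f$, then $y(\cdot,t)=f$ for all $t$;
\item if $y^0\le\tilde y^0$, then $y(\cdot,t)\le\tilde y(\cdot,t)$ for all $t$.
\end{enumerate}
\end{definition}

The control may depend in any way on time, on $f$, and on the whole density. By Theorem \ref{thm:wp}, the law \eqref{eq:law} belongs to this class. In this section only, we make the following assumption.

\begin{assumption}\label{as:Q}
The set $\{x:Q(x)=Q\}$ has positive volume.
\end{assumption}

The assumption holds whenever the dimensions of the spaces $D^k_x$ are constant. This includes holonomic systems, contact systems, and invariant systems on compact Lie groups.

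\begin{theorem}\label{thm:lower}
\textbf{(Lower Bound on the Halving Time)} Suppose that Assumption \ref{as:Q} holds.
\begin{enumerate}
\item For every sufficiently small $\eps>0$, there is a target $f$ with $\|f\|_\infty\le C$ and the following property. Every order-preserving closed loop for $f$ has a solution, starting from a bounded probability density, with $\E(0)=\eps$ and
\[
\E(t)>\eps/2\qquad\text{for }0\le t\le cK^{-1}\eps^{\beta-\gamma}.
\]
\item There are a single bounded target $f$ and a sequence $\eps_i\to0$ for which the same conclusion holds at $\eps=\eps_i$, with the time divided by $\log(1/\eps_i)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The target will consist of many small islands, one of which lacks agents. Let $\Gamma\subset\{Q(x)=Q\}$ be compact with $|\Gamma|>0$. By Theorem \ref{thm:bb} and \eqref{eq:Lambda},
\[
c_1r^Q\le|B(x,r)|\le Cr^Q
\]
for $x\in\Gamma$ and small $r$. Define $r$ by $c_1r^Q=\eps$.

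Let $x_1,\dots,x_J$ be a maximal subset of $\Gamma$ with mutual distances at least $2C_1r$. The balls $B(x_j,2C_1r)$ cover $\Gamma$, so $J\ge c|\Gamma|r^{-Q}$. In particular, $J\ge2$ for small $\eps$. The balls $B(x_j,C_1r)$ are disjoint. Put
\[
B_j=B(x_j,r),\qquad O_j=B(x_j,C_1r)\setminus B_j .
\]
Let $f$ be any bounded probability density that is at least $1$ on every $B_j$ and vanishes on every $O_j$.

Let $\bar y$ be the solution starting from $f+\eps\one_{B_1}/|B_1|$. By order preservation and conservation of mass, $z=\bar y-f$ is nonnegative and has integral $\eps$. For $j\ge2$, let $y^j$ be the solution starting from
\[
f+\eps\frac{\one_{B_1}}{|B_1|}-\eps\frac{\one_{B_j}}{|B_j|}.
\]
This is a probability density with error $\eps$. We have $y^j\le\bar y$, and hence $y^j\le z$ on $O_j$.

Let $\varphi_j$ be the function from part 2 of Theorem \ref{thm:bb} for $B_j$. Its derivatives vanish outside $O_j$, and $\int\varphi_j(f-y^j)=\eps$ at time zero. By \eqref{eq:cont} and \eqref{eq:speed}, for $t\le T$ the error of $y^j$ is at least
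\[
\int_M\varphi_j\,(f-y^j(\cdot,t))\ge\eps-\frac{CK}{r}\int_0^T\!\!\int_{O_j}(z+z^{1-\beta}).
\]
By Jensen's inequality, the sum over $j$ of the last double integrals is at most $2T\eps^{1-\beta}$. Thus, for some $j\ge2$, the error stays at least
\[
\eps-\frac{CKT\eps^{1-\beta}}{r(J-1)}\ge\eps-\frac{CKT}{|\Gamma|}\,\eps^{1-\beta+\gamma}.
\]
This exceeds $\eps/2$ when $T=c|\Gamma|K^{-1}\eps^{\beta-\gamma}$ and $c$ is small.

For part 1, fix $\Gamma$ and let $f$ be the normalized indicator of $\bigcup_jB_j$. This union has volume at least $c|\Gamma|$, so $\|f\|_\infty\le C$.

For part 2, choose compact sets $\Gamma_i\subset\{Q(x)=Q\}$ of positive volume that lie in pairwise disjoint open sets. Choose $\eps_i\to0$ so small that the construction for $\Gamma_i$ is valid and stays in its open set, and that $|\Gamma_i|\ge1/\log(1/\eps_i)$. Let $f$ be the normalized indicator of the union of all the resulting islands. The argument above applies to each $i$.
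\end{proof}

\begin{corollary}
\textbf{(Threshold for Exponential Stability)} Suppose that Assumption \ref{as:Q} holds, and let $\beta\in[0,1)$. The following are equivalent.
\begin{enumerate}
\item Every bounded target admits an order-preserving closed loop with exponent $\beta$, and constants $M_0,\lambda>0$, such that $\E(t)\le M_0e^{-\lambda t}\E(0)$ for all bounded initial probability densities.
\item $\beta\ge1-1/Q$.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency is part 2 of Theorem \ref{thm:main}. If $\beta<\gamma$, the halving times in part 2 of Theorem \ref{thm:lower} are unbounded, which excludes the exponential estimate.
\end{proof}

For $\beta<\gamma$, take $\eps$ proportional to $t^{-1/(\gamma-\beta)}$ in part 1 of Theorem \ref{thm:lower}. This shows that the polynomial rate in Theorem \ref{thm:main} is also optimal, in the worst case over targets with a fixed, sufficiently large bound.

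\section{Stabilization with Finitely Many Agents}\label{sec:fin}

We now realize the closed loop by a finite swarm. This also proves the existence of entropy solutions, and shows that a rule for individual agents selects them. The rule is an integer version of Brenier's transport-collapse scheme \cite{Br}. It uses the approximation of volume-preserving maps by cyclic permutations, due to Lax \cite{La} and Alpern \cite{Al}.

\begin{lemma}\label{lem:cells}
For each $J\ge2$ there is a partition of $M$ into measurable cells $\Omega_1,\dots,\Omega_J$ of volume $1/J$, such that the Riemannian diameters of the sets $\Omega_\alpha\cup\Omega_{\alpha+1}$ are at most $h=h(J)$, where $h(J)\to0$.

For each volume-preserving diffeomorphism $\Phi$, there is a permutation $\pi$ of $\{1,\dots,J\}$ with a single cycle such that
\[
d_g(\Phi(x),x')\le(\operatorname{Lip}\Phi+2)h
\]
for all $x\in\Omega_\alpha$ and $x'\in\Omega_{\pi(\alpha)}$.
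\end{lemma}

\begin{proof}
Partition $M$ into finitely many sets of positive volume and diameter at most $\eta$. By connectedness, some finite walk visits all of them, with consecutive sets having intersecting closures. Split each set into one piece of positive volume per visit. Order the pieces along the walk, and cut the resulting sequence into $J$ portions of equal volume. For large $J$, two consecutive portions lie in two consecutive pieces, so $h\le2\eta$. Let $\eta\to0$ slowly with $J$.

Since $\Phi$ preserves volume, the image of any $l$ cells meets at least $l$ cells. Hall's marriage theorem gives a permutation $\pi_0$ such that $\Phi(\Omega_\alpha)$ meets $\Omega_{\pi_0(\alpha)}$. Go through the odd $\alpha<J$ and then the even ones. Whenever $\alpha$ and $\alpha+1$ lie in different cycles, compose on the left with their transposition, which merges those cycles. The result $\pi$ has one cycle and satisfies $|\pi(\alpha)-\pi_0(\alpha)|\le2$. The distance bound follows.
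\end{proof}

Fix a density increment $\delta>0$ and a time step $\tau>0$. For $l\ge1$, define the divergence-free field
\[
V_l=\big(F(l\delta)-F((l-1)\delta)\big)/\delta .
\]
It is a combination of the $W_j$ with nonnegative constant coefficients. Their sum is at most $1$ if $\beta=0$, and at most $C_\beta\delta^{-\beta}$ if $\delta\le1$. Let $\pi_l$ be the permutation given by Lemma \ref{lem:cells} for $e^{\tau V_l}$.

For a swarm of $N$ agents, take $\delta=J/N$ and integer quotas $q_\alpha\ge0$ with sum $N$. Each round lasts time $\tau$ and proceeds as follows.
\begin{enumerate}
\item The $n_\alpha$ agents in the cell $\Omega_\alpha$ rank themselves in any order.
\item Agents of rank at most $q_\alpha$ remain at rest.
\item The agent of rank $q_\alpha+l$, located at $x$, follows the flow line of $V_l$ to $e^{\tau V_l}x$. It then takes a short horizontal path into $\Omega_{\pi_l(\alpha)}$. It traverses the whole route at constant speed during the round.
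\end{enumerate}
An agent needs its own state, its rank, and fixed data attached to its cell. It keeps no memory between rounds.

The integers $z_\alpha=n_\alpha-q_\alpha$ evolve by the map
\begin{equation}\label{eq:scheme}
(\mathcal Sz)_\alpha=\min(z_\alpha,0)+\sum_{l\ge1}\one\big[z_{\pi_l^{-1}(\alpha)}\ge l\big].
\end{equation}
This map makes sense for all $z\in\Z^J$ and all $\delta$. We identify $z$ with the function that equals $\delta z_\alpha$ on $\Omega_\alpha$, and extend iterates to all times by keeping them constant during each round. We consider sequences of parameters with
\begin{equation}\label{eq:scaling}
\delta\to0,\qquad\tau\delta^{-2\beta}\to0,\qquad h^{1/s}/\tau\to0 .
\end{equation}
For a swarm, these conditions can be met by letting $J/N$ tend to zero sufficiently slowly. Eventually $\operatorname{Lip}e^{\tau V_l}\le2$, so the final path in the rule can be chosen of length at most $Ch^{1/s}=o(\tau)$. In particular, for $\beta=0$ every agent has speed at most $1+o(1)$.

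\begin{proposition}\label{prop:scheme}
For each $\sigma^0\in L^\infty(M)$, equation \eqref{eq:cl} has an entropy solution $\sigma$. Suppose that \eqref{eq:scaling} holds and that $\sigma^N$ are solutions of \eqref{eq:scheme} whose initial data are uniformly bounded and converge to $\sigma^0$ in $L^1$. Then $\sigma^N(t)\to\sigma(t)$ in $L^1$, uniformly on bounded time intervals.
\end{proposition}

\begin{proof}
Suitable initial data always exist: take the cell averages of $\sigma^0$ and round them to $\delta\Z$.

The map $\mathcal S$ is monotone, preserves integrals, and fixes constants. Hence the $\sigma^N$ are uniformly bounded. As in \cite{CT}, integrating
\[
(\mathcal Sz-\mathcal S\tilde z)_+\le\mathcal S(z\vee\tilde z)-\mathcal S\tilde z
\]
shows that $\mathcal S$ does not increase $L^1$ distances.

Let $g$ be the function corresponding to $z$, and let $\varphi$ be smooth. Then
\[
\int(\mathcal Sg-g)\varphi=\delta\sum_{l\ge1}\sum_{\alpha:z_\alpha\ge l}\Big(\int_{\Omega_{\pi_l(\alpha)}}\varphi-\int_{\Omega_\alpha}\varphi\Big).
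\]
By Lemma \ref{lem:cells} and Taylor's formula, each bracket equals $\tau\int_{\Omega_\alpha}V_l\varphi$, up to an error $C_{\varphi,\beta}(h+\tau^2\delta^{-2\beta})/J$. Also, $\delta\sum_{1\le l\le z_\alpha}V_l=F(\delta z_\alpha)$. Therefore
\begin{equation}\label{eq:cons}
\int(\mathcal Sg-g)\varphi=\tau\int F(g)\varphi+o(\tau),
\end{equation}
uniformly for $g$ bounded in $L^\infty$ and $\varphi$ bounded in $C^2$.

For $\xi\in\delta\Z$, monotonicity gives $(\mathcal Sg-\xi)_+\le\mathcal S(g\vee\xi)-\xi$. Apply \eqref{eq:cons} to $g\vee\xi$ and use $\dv F(\xi)=0$. For $\varphi\ge0$ and bounded $\xi$, we obtain
\begin{equation}\label{eq:dent}
\int\big((\mathcal Sg-\xi)_+-(g-\xi)_+\big)\varphi\le\tau\int G(g,\xi)\varphi+o(\tau).
\end{equation}

We next prove equicontinuity in time. Since $|a|=2a_+-a$, relations \eqref{eq:cons} and \eqref{eq:dent} imply that, for fixed $\xi\in\R$ and $\varphi\ge0$,
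\[
\int|\sigma^N(t)-\xi|\varphi\le\int|\sigma^0-\xi|\varphi+C't+o(1),
\]
where $C'$ does not depend on $N$ or $t$. Given $\eta>0$, approximate $\sigma^0$ by a continuous function to find a finite smooth partition of unity $\varphi_i$ and constants $\xi_i$ with $\sum_i\int|\sigma^0-\xi_i|\varphi_i<\eta$. Summation gives
\[
\|\sigma^N(t)-\sigma^0\|_1\le2\eta+C'_\eta t+o(1).
\]
Since $\mathcal S$ does not increase distances, it follows that
\begin{equation}\label{eq:equi}
\lim_{\theta\to0}\ \limsup_{N\to\infty}\ \sup_{|t-t'|\le\theta}\|\sigma^N(t)-\sigma^N(t')\|_1=0 .
\end{equation}

Every subsequence has a further subsequence that generates a Young measure $\nu$. Summing \eqref{eq:cons} and \eqref{eq:dent} by parts in time shows that $\nu$ satisfies the equation and the entropy inequalities. By \eqref{eq:equi}, it has the initial datum $\sigma^0$. Lemma \ref{lem:kato} with $\tilde\nu=\nu$ shows that $\nu_{x,t}$ is a Dirac mass, at a point $\sigma(x,t)$. The same lemma shows that $\sigma$ does not depend on the subsequence.

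Hence $\sigma^N\to\sigma$ in $L^1(M\times(0,T))$ for every $T$. By \eqref{eq:equi}, $\sigma$ has a representative in $C([0,\infty);L^1(M))$, and the convergence is uniform on bounded time intervals.
\end{proof}

For a swarm, let $y^N$ and $f^N$ be the probability densities that equal $\delta n_\alpha$ and $\delta q_\alpha$ on $\Omega_\alpha$, where the agents are counted at the start of the current round.

\begin{theorem}\label{thm:finite}
\textbf{(Exact Halting and Uniform Mean-Field Limit)}
\begin{enumerate}
\item For any parameters, quotas and initial positions, after at most $NJ$ rounds each cell contains exactly its quota, and no agent moves again.
\item Suppose that \eqref{eq:scaling} holds as $N\to\infty$. Suppose that $y^N(\cdot,0)$ and $f^N$ are uniformly bounded and converge in $L^1$ to $y^0$ and $f$. Then the entropy solution $y$ for the law \eqref{eq:law} satisfies
\[
\lim_{N\to\infty}\ \sup_{t\ge0}\|y^N(\cdot,t)-y(\cdot,t)\|_1=0 .
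\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:scheme}, each deficit $(z_\alpha)_-$ is nonincreasing. The total deficit is at most $N$. If it is positive, then $z_\alpha\ge1$ for some $\alpha$, because $\sum_\alpha z_\alpha=0$. In the next round, the cell $\pi_1(\alpha)$ receives an agent. Either its deficit decreases, or it then has a surplus. In the latter case, repeat the argument from that cell. Since $\pi_1$ has a single cycle, the total deficit decreases within $J$ rounds. This proves part 1.

For part 2, let $\sigma^N=y^N-f^N$. Both $\|\sigma^N(t)\|_1$ and $\|\sigma(t)\|_1$ are nonincreasing. Hence, for $t\ge T$,
\[
\|\sigma^N(t)-\sigma(t)\|_1\le\|\sigma^N(T)\|_1+\|\sigma(T)\|_1 .
\]
Together with Proposition \ref{prop:scheme}, this gives
\[
\limsup_{N\to\infty}\ \sup_{t\ge0}\|\sigma^N(t)-\sigma(t)\|_1\le4\E(T).
\]
Let $T\to\infty$, and use Theorem \ref{thm:main} and $f^N\to f$.
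\end{proof}

\section{Conclusion}

On a closed connected manifold of dimension at least two, a swarm of bracket-generating driftless agents can be brought to rest at any bounded target without noise or density gradients. Under the speed bound $K(1+y^{-\beta})$, the mean-field error $\eps$ is halved in time of order $\eps^{\beta-1+1/Q}$. Under Assumption \ref{as:Q}, no order-preserving law has a better exponent. For $\beta>1-1/Q$, the target is reached in finite time.

We have not treated domains with boundary or collisions between agents. The bound on the exact halting time of a finite swarm depends on $N$, and the mean-field limit comes without a rate. It also remains to be seen how much can be gained by local laws that do not preserve order.

\end{document}
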